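# Communication Cost of Learning Coalition Thresholds: Sync and Message Bounds for Known Success Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB) of Ledford and Regli, $M$ agents face $K$ tasks, and a task gives no signal unless its coalition reaches an unknown size. Their decentralized protocol uses $O(KM)$ structural synchronizations (syncs) and has no regret guarantee. We ask how much communication threshold learning requires. To isolate this cost, we take task values at most 1 and give the team the success probabilities, all at least $p_{\min}$. For arbitrary thresholds, we construct a protocol with $S$ syncs and regret $\tilde O(SK(M/p_{\min})^{1/S})$. We then prove lower bounds for all randomized, event-triggered protocols with broadcasts of unlimited length, where each agent senses only the outcome of its own task. When $2M\le K\le T$ and both the horizon $T$ and $1/p_{\min}$ are $M^{\Theta(1)}$, the bounds meet: **$\Theta(\log M/\log\log M)$ syncs and $\tilde\Theta(M)$ messages are necessary and sufficient to reach the centralized regret up to polylogarithmic factors.**

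## 1 Introduction

A team deployed in an unfamiliar environment must find out which tasks it can perform and how many agents each one needs. An understaffed attempt looks the same as an unlucky one, and each agent sees only its own attempts. The team can pool what it has learned, but every exchange costs energy and time.

Ledford and Regli [2026] model this situation as TAC-MAB. Their centralized regret bound charges $O(\sum_k\min(\tau_k,M)\,\mu^\star\log T/p_{\min})$ to the search for the thresholds $\tau_k$, where $\mu^\star$ is the optimal reward per round. Their decentralized protocol, D-TAC, has $O(KM)$ structural syncs. They give no decentralized regret bound and no lower bound on communication.

Existing communication lower bounds for bandits rest on the difficulty of estimating means. The obstacle here is present even when all success probabilities are known. Each agent may find a feasible task quickly, but the agents must find *different* tasks, and the team must work out who is left over to explore further. A lower bound must also allow for event triggers, under which silence itself carries information.

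We first give **P-TAC**, a protocol for known success probabilities that trades syncs against regret (Theorem 1). With logarithmically many syncs its regret is $\tilde O(K)$, which is optimal up to logarithms even for a central coordinator.

We then prove our main results, two lower bounds for $K\ge2M$ and $T\ge K$. Regret $\gamma K$ forces about $M/(\gamma^6\log^3M)$ different agents to speak, even without noise (Theorem 5). It also forces about $\log\min\{M,1/p_{\min}\}/\log(\gamma\log M)$ syncs (Theorem 6). Both follow from a covering lemma: agents with few private queries have an exponentially small chance of spreading almost perfectly over a random set of tasks. Corollary 7 gives the regime in which the upper and lower bounds meet.

## 2 Problem Formulation

### 2.1 Agents, Tasks and Censored Feedback

There are $M\ge3$ agents with distinct IDs, $K>M$ tasks, and $T$ rounds. Task $k$ has an integer threshold $\tau_k\ge1$, a success probability $p_k\in[p_{\min},1]$ and a value $v_k\in(0,1]$. It is *feasible* if $\tau_k\le M$.

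In each round, every agent attends one task or idles. If $c_{k,t}$ agents attend task $k$ in round $t$, the team earns
$$Y_{k,t}=v_kX_{k,t}\mathbf 1\{c_{k,t}\ge\tau_k\},$$
where the $X_{k,t}\sim\mathrm{Bernoulli}(p_k)$ are independent.

We study the *structural problem*, in which everything except $\boldsymbol\tau$ is known. Our lower bounds therefore also hold when $\boldsymbol p$ is unknown.

### 2.2 Observations and Communication

An agent observes $Y_{k,t}$ for the task it attends and senses nothing else. It may compute its planned coalition size from the protocol, as in D-TAC, but it does not observe the actual head count.

At the end of any round, any agent may broadcast messages of any length. Actions and messages may depend arbitrarily on the agent's history and on shared or private randomness. Each broadcast counts as one *message*. A *sync* is a round in which at least one message is sent.

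### 2.3 Objective and Regret

Let $\mu^\star$ be the largest value of $\sum_k p_kv_k\mathbf 1\{c_k\ge\tau_k\}$ subject to $\sum_kc_k\le M$. The regret is
$$R(T)=T\mu^\star-\mathbb E\sum_{t\le T}\sum_kY_{k,t}.$$
A protocol has *overhead* $\gamma$ if $R(T)\le\gamma K$ on every instance with the given $K,M,T,p_{\min}$.

The scale $K$ is unavoidable. Let all $p_k=v_k=1$, give one random task threshold $M$, and make the rest infeasible. For $T\ge K$, even a central coordinator has regret at least $(K-1)/2$.

Logarithms are natural unless marked otherwise. We use two Chernoff bounds for a sum $U$ of independent $[0,1]$ variables with mean $\mu$:
$$\Pr[U\le\mu-a]\le e^{-a^2/(2\mu)},\qquad \Pr[U\ge(1+\varepsilon)\bar\mu]\le e^{-\varepsilon^2\bar\mu/3},$$
for $a\ge0$, $\bar\mu\ge\mu$ and $0<\varepsilon\le1$.

## 3 Coordination with Few Syncs

### 3.1 A Constructive Strategy

P-TAC (Pooled Threshold-Activated Coordination) splits the team into workers and an exploration pool. A task is *resolved* once its exact threshold has been broadcast. Let $f(b)$ be the best expected reward obtainable from resolved tasks with at most $b$ agents. One knapsack table gives all values of $f$.

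The protocol maintains a price $\lambda$ that bounds what an agent could earn on the unresolved part of the optimal allocation.

> **Algorithm 1: P-TAC**
>
> Set $\alpha=(M/p_{\min})^{1/S}$. For $s=1,\dots,S$, with $\lambda=\alpha^{1-s}$:
>
> 1. Let $m$ be the largest integer in $[0,M]$ with $f(M-m)+\lambda m\ge f(M)$.
> 2. The last $M-m$ agents repeat an allocation of value $f(M-m)$.
> 3. Meanwhile, the first $m$ agents run one *job* of width $b_k=\min\{m,\lfloor\alpha p_k/\lambda\rfloor\}$ for each unresolved $k$ with $b_k\ge1$.
> 4. Each of these $m$ agents broadcasts the thresholds it has to report.
>
> After stage $S$, play an allocation of value $f(M)$.

**Jobs.** A job uses $b_k$ agents and finds $\tau_k$, without messages, if $\tau_k\le b_k$. Let $L=\log(MT)$. In a *trial*, a coalition attends $k$ for $\lceil L/p_k\rceil$ rounds. The trial passes if any reward appears.

The job starts with a trial by all $b_k$ members and stops if this fails. Otherwise it maintains an interval $(\ell,u]\ni\tau_k$, initially $(0,b_k]$, and its first $u$ members are active. While $u-\ell>1$, it sets $c=\lceil(\ell+u)/2\rceil$ and runs two trials, one by the first $c$ active members and one by the last $c$. Since $2c\ge u$, every active member sees a trial. A pass sets $u\leftarrow c$ and a failure sets $\ell\leftarrow c$. The first member reports the final $u$.

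A job needs at most $Q=2\lceil\log_2M\rceil+1$ trials, so we allot it $Q\lceil L/p_k\rceil$ rounds.

**Scheduling.** Sort the jobs by decreasing length and cut the list greedily into batches of total width at most $m$. Run the batches in sequence, assigning agents by ID. All agents can compute this schedule from the broadcasts.

### 3.2 Regret Guarantee

**Theorem 1 (P-TAC Regret).** *Suppose $\boldsymbol p$ is known. For every integer $S\ge1$ and all thresholds, P-TAC uses at most $S$ syncs and $SM$ messages, and*
$$R(T)=O\!\left(SK\,(M/p_{\min})^{1/S}\log M\,\log(MT)\right).$$

*Proof.* A trial by a large enough coalition fails with probability at most $e^{-L}$. There are at most $SKQ$ trials and each round costs at most $M$, so such failures add at most $SKQ$ to the regret. Assume that none occurs.

Fix the set $\mathcal K^\star$ of tasks activated by an optimal allocation. We maintain the invariant that, at the start of each stage, every unresolved $k\in\mathcal K^\star$ has $p_k\le\lambda\tau_k$. It holds for $\lambda=1$.

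*(i) Size and cost of the pool.* Let $m'$ be the total threshold of the unresolved tasks in $\mathcal K^\star$. The invariant gives
$$f(M)\le\mu^\star\le f(M-m')+\lambda m',$$
so $m'\le m$. The regret per round of the stage is therefore at most
$$\mu^\star-f(M-m)\le f(M)+\lambda m-f(M-m)\le2\lambda m.$$

*(ii) Progress.* If $k\in\mathcal K^\star$ is still unresolved after the stage, then $b_k<\tau_k\le m'\le m$. Hence $p_k<(\lambda/\alpha)\tau_k$, which restores the invariant. After stage $S$ this inequality would give $p_k<p_{\min}$. So all of $\mathcal K^\star$ is then resolved, and no further regret accrues.

*(iii) Length of a stage.* Each job has width times length at most $a=2QL\alpha/\lambda$. In particular, the first batch lasts at most $a$ rounds.

Batch $i$ and the first job of batch $i+1$ have total width above $m$, and each of these jobs is at least as long as batch $i+1$. Summing over $i$ counts each job at most twice, so the later batches last at most $2Ka/m$ rounds in total.

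A stage thus costs at most $2\lambda a(m+2K)\le12KQL\alpha$. Summing over stages gives $R(T)\le13\,SKQL\alpha$. ∎

## 4 Limits of Decentralized Coordination

In our hard instances all values are 1, feasible tasks have threshold 1, and infeasible tasks have threshold $M+1$. An agent's outcome then does not depend on the actions of the others, so agents influence each other only through messages.

### 4.1 The Covering Lemma

A *covering scheme* involves $h$ tasks known to be feasible and $n$ hidden tasks. Each hidden task is feasible independently with probability $q\le1/8$. A *query* reveals whether a hidden task is feasible, and it is a *miss* if the answer is no.

The scheme is deterministic and has two steps.

1. A public decision tree makes queries, and every agent sees the answers.
2. Each of the $M$ agents makes at most $d$ private adaptive queries to tasks whose status it does not yet know. It then names a task that it knows to be feasible, or abstains.

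We track three quantities:

- the *waste* $W$, which is $M$ minus the number of distinct tasks named;
- the total number $\Lambda$ of private misses;
- the number $F$ of feasible tasks, including the $h$ known ones.

Clearly $W\ge M-F$. Put
$$N=qn,\qquad D=qd,\qquad\delta=\frac1{10\sqrt{D\log M}},$$
and assume $D\ge1$.

The idea is to lower $q$ to $(1-\delta)q$. This removes about $\delta N$ feasible tasks, which forces agents to collide or abstain. No pair of agents can notice the change, so many of these events must already have been present.

**Lemma 2.** *Let $\Pr'$ be the law under which hidden tasks are feasible with probability $(1-\delta)q$. If an event $E$ is decided by at most $2d$ adaptive queries, then $\Pr'[E]\le2\Pr[E]+M^{-2}$.*

*Proof.* Answers to fresh queries are i.i.d. Pad them with dummy answers to length $2d$, and let $U$ count the positive ones. The log-likelihood ratio of $\Pr'$ to $\Pr$ is
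$$U\log(1-\delta)+(2d-U)\log\Big(1+\frac{\delta q}{1-q}\Big)\le\frac{\delta(2D-U)}{1-q}.$$
Under $\Pr'$, we have $U\ge2D(1-\delta)-\sqrt{8D\log M}$ except with probability $M^{-2}$. In that case the log-ratio is at most $4D\delta^2+2\delta\sqrt{8D\log M}<\log2$. ∎

Lemma 2 controls colliding pairs, and these can far outnumber wasted agents when many agents name one task. We handle such crowded tasks by exposing a random sample of agents.

**Lemma 3.** *If there are no public queries, then for $0<\rho\le1/4$,*
$$\mathbb E\big[M-F+\delta q(n-2\rho\Lambda)-W/\rho\big]\le1.$$

*Proof.* Put each agent in a set $I$ independently with probability $\rho$. Let $\mathcal H$ consist of $I$ and all answers received by its members. Given $\mathcal H$, the $n'$ hidden tasks that $I$ has not queried keep their product law.

Given an agent's earlier answers, its next query misses with probability $1-q\ge1/2$. The expected total number of queries is thus at most $2\mathbb E\Lambda$, and
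$$\mathbb En'\ge n-2\rho\,\mathbb E\Lambda.\tag{1}$$

Let $V$ be the set of tasks named by $I$, and define
$$\begin{aligned}Z={}&|I|-|V|+\#\{i\notin I:\ i\text{ abstains or names a task in }V\}\\&+\#\{\text{pairs of agents outside }I\text{ naming the same task outside }V\}.\end{aligned}$$
If $a_0$ agents abstain and $a_k$ agents name task $k$, then
$$W=a_0+\sum_k(a_k-1)_+,\qquad Z=a_0+\sum_{k\in V}(a_k-1)+\sum_{k\notin V}\binom{a_k}2.$$
Hence $Z\ge W$. For a fixed feasible set, $k\notin V$ has probability $(1-\rho)^{a_k}$. Since $\binom a2(1-\rho)^a\le(a-1)_+/(2e\rho)$,
$$\mathbb EZ\le\Big(1+\frac1{2e\rho}\Big)\mathbb EW\le\frac{\mathbb EW}{2\rho}.\tag{2}$$

Given $\mathcal H$, the variable $Z$ is a nonnegative constant plus at most $M^2$ indicators, each decided by at most $2d$ queries. Lower the feasibility probability of the $n'$ unqueried tasks to $(1-\delta)q$, and write $\mathbb E'$ for the resulting expectation. By $Z\ge M-F$ and Lemma 2,
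$$M-\mathbb E[F\mid\mathcal H]+\delta qn'\le\mathbb E'[Z\mid\mathcal H]\le2\,\mathbb E[Z\mid\mathcal H]+1.$$
Take expectations and apply (1) and (2). ∎

A bound on expectations is too weak for event-triggered protocols. The waste could be concentrated on rare instances, on which some agent simply calls a sync. The next lemma rules this out.

**Lemma 4 (Covering Lemma).** *Let $c_0=2^{-25}/100$. Suppose that $h+N\le M$, that the public tree makes at most $n/4$ queries, and that $r\ge1$ and $r^6\le D\le M$. Then*
$$\Pr\Big[W\le\frac{c_0N}{r^2\sqrt{D\log M}}\ \text{ and }\ \Lambda\le rn\Big]\le500M^2\exp\Big(-\frac{c_0N}{D\log M}\Big).$$

*Proof.* The right side equals $500M^2e^{-\delta^2N/2^{25}}$. We may assume $\delta N\ge64$, since otherwise it exceeds 1. Set
$$\sigma=\frac1{16r},\qquad\rho=\frac1{128r},\qquad w=\frac{\delta N}{2^{20}r^2}.$$
The event in the lemma is contained in $\mathcal E=\{W\le w,\ \Lambda\le rn\}$.

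*(i) Testing a sample.* Put each agent in a set $I$ independently with probability $\sigma$. Let $\hat W$ be $|I|$ minus the number of distinct tasks named by $I$, and let $\hat\Lambda$ count the misses of $I$. Define
$$\mathcal G=\{\hat W\le4\sigma w,\ \hat\Lambda\le n/4\}.$$
Fix the feasible set, and for each named task choose one agent naming it. Exactly $W$ agents are unchosen, and $\hat W$ is at most the number of them in $I$. Over the choice of $I$, we thus have $\mathbb E\hat W\le\sigma W$ and $\mathbb E\hat\Lambda=\sigma\Lambda$. By Markov's inequality, $\Pr[\mathcal E]\le2\Pr[\mathcal G]$.

*(ii) The test is rarely misleading.* Let $\mathcal B$ be the union of the following three events.

- $F>h+N+\delta N/16$. This has probability at most $e^{-\delta^2N/768}$.
- $\mathcal G$ holds and $W>16w/\sigma$. Fix such a feasible set. There are at least $W/2$ disjoint groups, each consisting of one abstainer or of two agents naming the same task. The number of groups inside $I$ is at most $\hat W$, and it is a sum of independent indicators with mean at least $\sigma^2W/2\ge8\sigma w$. So the probability is at most $e^{-\sigma w}$.
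- $\mathcal G$ holds and $\Lambda>8rn$. For such a feasible set, $\hat\Lambda$ is a sum of independent terms in $[0,d]$ with mean above $n/2$. So the probability is at most $e^{-n/(16d)}$.

Since $\delta\le r^{-3}$, we have $\sigma w\ge\delta^2N/2^{24}$. Also $n/(16d)=N/(16D)\ge\delta^2N$. Hence
$$\Pr[\mathcal B]\le3e^{-\delta^2N/2^{24}}.\tag{3}$$

*(iii) The test is rarely passed.* Condition on $I$, the public answers and the answers received by $I$. This determines whether $\mathcal G$ holds. What remains is a scheme without public queries on the $n_0$ tasks that are still hidden. It has the same $W$ and $F$, and at most $\Lambda$ misses. Lemma 3 therefore gives $\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le0$, where
$$\Xi=M-F+\delta q(n_0-2\rho\Lambda)-W/\rho-1.$$

On $\mathcal G\setminus\mathcal B$, there are at most $n/4$ public queries, at most $n/4$ misses by $I$, and at most $2N\le n/4$ feasible hidden tasks. So $n_0\ge n/4$. On the same event,
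$$M-F\ge-\delta N/16,\qquad2\rho\Lambda\le n/8,\qquad W/\rho\le2^{15}r^2w=\delta N/32.$$
It follows that $\Xi\ge\delta N/32-1\ge1$ there.

Everywhere, $\Lambda\le Md$ and $r,D\le M$ give $-\Xi\le F+129M^2$. Also $\mathbb EF^2\le M^2+M$. By Cauchy–Schwarz,
$$\Pr[\mathcal G\setminus\mathcal B]\le\mathbb E[-\Xi\,\mathbf 1_{\mathcal G\cap\mathcal B}]\le130M^2\sqrt{\Pr[\mathcal B]}.$$
Thus $\Pr[\mathcal E]\le262M^2\sqrt{\Pr[\mathcal B]}$, and (3) completes the proof. ∎

### 4.2 Number of Messages

**Theorem 5 (Message Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2M$, $T\ge K$ and $\gamma\ge1$. For every protocol with overhead $\gamma$, there is an instance with all $p_k=v_k=1$ on which the expected number of distinct agents that send a message is at least*
$$\frac{cM}{\gamma^6\log^3M}-1.$$

*Proof.* We may assume $M\ge8$. Let $N=\lfloor M/8\rfloor$, $h=M-N$ and $n=K-h\ge K/2$. Make $h$ fixed tasks feasible, and make each of the others feasible independently with probability $q=N/n\le1/8$.

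Let $r=4\gamma$, and let $d$ be the least integer with $D=qd\ge(128/c_0)^2\gamma^6\log M$. Set
$$B=\Big\lfloor\frac{c_0N}{2D\log^2M}\Big\rfloor.$$
If $B\le10$, the theorem is trivial for small enough $c$. Assume $B\ge11$. Then $r^6\le D\le N$ and $d\le n\le T$.

*(i) Low regret gives a good round.* Let $W(t)$ be $M$ minus the number of feasible tasks attended in round $t$. A binomial variable with integer mean has that mean as a median [Kaas and Buhrman, 1980], so $\Pr[F\ge M]\ge1/2$. On instances with $F\ge M$, the regret in round $t$ is exactly $W(t)$.

By Markov's inequality, $\sum_{t\le d}W(t)\le2\gamma K\le rn$ with probability at least $1/4$. On this event, at least half of the rounds $t\le d$ have $W(t)\le2rn/d=8\gamma N/D$. So there is a fixed $t^*\le d$ such that, with probability at least $1/8$,
$$\sum_{t\le t^*}W(t)\le rn\quad\text{and}\quad W(t^*)\le\frac{8\gamma N}D\le\frac{c_0N}{r^2\sqrt{D\log M}}.\tag{4}$$

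*(ii) Few speakers give a covering scheme.* Fix the protocol's randomness and a set $\Sigma$ of $B$ agents. Consider the run in which all messages from agents outside $\Sigma$ are deleted.

A public tree can simulate $\Sigma$ through round $t^*$ with at most $Bd\le n/4$ queries. This determines every delivered message and its timing. Each other agent can then simulate itself with at most $d$ private queries. Every agent names its task in round $t^*$ if that task is feasible, and abstains otherwise.

If only members of $\Sigma$ speak in the true run, the two runs coincide. Then $W=W(t^*)$. Also $\Lambda\le\sum_{t\le t^*}W(t)$, since each miss is a round that an agent spends on an infeasible task.

By Lemma 4 and a union bound over $\Sigma$, the probability that (4) holds and at most $B$ agents speak is at most
$$M^B\cdot500M^2\cdot M^{-2B}\le1/16.$$
This holds for every value of the randomness. So more than $B$ agents speak with probability at least $1/16$, and some instance has at least $(B+1)/16$ speakers in expectation. ∎

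### 4.3 Number of Syncs

A single sync can defeat the instance above. To force many syncs, we nest copies of it. The agents left over by one layer almost exactly fill the next, and each layer responds more slowly than the one before.

**Theorem 6 (Sync Lower Bound).** *There is an absolute constant $C$ with the following property. Let $K\ge2M$, $T\ge K$, $\gamma\ge1$ and $H=\min\{M,1/p_{\min}\}$. For every protocol with overhead $\gamma$, there is an instance on which the expected number of syncs is at least*
$$\frac12\left\lfloor\frac{\log H}{32\log(C\gamma\log M)}\right\rfloor.$$

*Proof.* Take $C\ge24/c_0^2$ sufficiently large. Put $g=C\gamma\log M$ and $J=\lfloor\log H/(32\log g)\rfloor$, and assume $J\ge1$. Then $J\le\log M$ and $g^{32J}\le H\le M$. In particular, $M$ is large.

*(i) The instance.* Define
$$n=\Big\lfloor\frac K{2J}\Big\rfloor,\quad m_1=\Big\lceil\frac Mg\Big\rceil,\quad m_{j+1}=\frac{m_j}{g^7},\quad N_j=m_j-m_{j+1},\quad\pi_j=g^{1-j}.$$
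There are $M-m_1$ *sure* tasks, which are feasible and have success probability 1. For $j=1,\dots,J$, layer $j$ has $n$ tasks with success probability $\pi_j\ge p_{\min}$. Each of them is feasible independently with probability $N_j/n$. All remaining tasks are infeasible. Our choices give
$$n\ge K/(4J),\qquad m_1\le n/8,\qquad m_{J+1}\ge M^{3/4}.$$

Let $t_0=0$ and $t_j=\lceil n/(\pi_jm_{j+1})\rceil$. Then
$$n\le\pi_jm_{j+1}t_j\le2n,\qquad t_j\ge2t_{j-1},\qquad t_J\le K\le T.$$
We show that each window $(t_{j-1},t_j]$ contains a sync with probability at least $1/2$.

*(ii) Regret bounds waste.* Let $F_j$ count the feasible tasks among the sure tasks and layers $1,\dots,j$. It has mean $M-m_{j+1}$ and variance at most $M$, so $\mathbb E(M-F_j)_+\le2m_{j+1}$. Let $W_j(t)$ be $M$ minus the number of these $F_j$ tasks attended in round $t$.

Set $\pi_{J+1}=0$. The optimum takes feasible tasks in layer order, so the gap between $\mu^\star$ and the allocation of round $t$ is
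$$\sum_{j=1}^J(\pi_j-\pi_{j+1})\big(W_j(t)-(M-F_j)_+\big).$$
Each term is nonnegative, and $\pi_j-\pi_{j+1}\ge\pi_j/2$. Hence, for every $j$,
$$\pi_j\sum_{t\le t_j}\mathbb EW_j(t)\le2\gamma K+4n\le12\gamma Jn\le\frac{gn}{100}.\tag{5}$$

*(iii) A typical run.* Fix $j$. By (5), some fixed round $t^*\in(t_{j-1},t_j]$ has $\mathbb EW_j(t^*)\le gm_{j+1}/50$.

Say that an agent makes a *probe* in round $t$ if it attends a task $k$ of layer $j$ and $X_{k,t}=1$. Given the instance and the past, each visit to layer $j$ is a probe with probability $\pi_j$. Any other visit to this layer returns 0 regardless of feasibility. Consider five events.

- **(a)** The team makes at most $n/4$ probes by round $t_{j-1}$. This is trivial for $j=1$. For $j>1$, at most $W_{j-1}(t)$ agents attend layer $j$ in round $t$. By (5) for $j-1$, the expected number of probes is at most $n/100$. So (a) fails with probability at most $0.04$.
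- **(b)** $W_j(t^*)\le gm_{j+1}$. This fails with probability at most $0.02$.
- **(c)** The team makes at most $gn/2$ probes of infeasible tasks by round $t^*$. At most $W_j(t)$ agents attend such tasks in round $t$, so by (5) this fails with probability at most $0.02$.
- **(d)** Each agent makes at most $4n/m_{j+1}$ probes by round $t^*$. Its count is dominated by a $\mathrm{Binomial}(t_j,\pi_j)$ variable, whose mean is at most $2n/m_{j+1}$. Since $n/m_{j+1}\ge g^7$, this fails with probability at most $Me^{-g^7/3}$.
- **(e)** $F_{j-1}+N_j\le M$. By Chebyshev's inequality, this fails with probability at most $M/m_{j+1}^2\le M^{-1/2}$.

All five hold with probability at least $0.9$.

*(iv) A silent window gives a covering scheme.* Fix the protocol's randomness, all the $X_{k,t}$, and all thresholds outside layer $j$, in such a way that (e) holds. Layer $j$ still has its product law. We build a covering scheme on it with
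$$h=F_{j-1},\qquad N=N_j,\qquad d=\lceil4n/m_{j+1}\rceil+1.$$

The public tree simulates the whole team through round $t_{j-1}$, querying a task when it is first probed. If this would take more than $n/4$ queries, it stops and everyone abstains.

Each agent then simulates itself through round $t^*$ as if no further message arrived. It uses one more query, if needed, to check its task in round $t^*$. It names that task if it is one of the $F_j$ tasks, and abstains otherwise. It also abstains if it would exceed $d$ queries.

Suppose that (a)–(d) hold and the window has no sync. Then the scheme follows the true run, so
$$W=W_j(t^*)\le gm_{j+1},\qquad\Lambda\le gn/2+W_j(t^*)\le gn.$$
We apply Lemma 4 with $r=g$. We have $g^7\le D\le6g^7\le M$ and $N_j\ge g^7m_{j+1}/2$, which give
$$\frac{c_0N_j}{g^2\sqrt{D\log M}}\ge gm_{j+1}\cdot c_0\sqrt{\frac g{24\log M}}\ge gm_{j+1}.$$
Also $N_j/D=n/d\ge M^{3/4}/6$. So the probability that (a)–(e) hold and the window is silent is at most
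$$500M^2\exp\Big(-\frac{c_0M^{3/4}}{6\log M}\Big)\le0.1.$$

Each of the $J$ disjoint windows thus contains a sync with probability at least $0.8$. Some instance therefore has at least $J/2$ syncs in expectation. ∎

## 5 The Communication–Regret Trade-off

**Corollary 7 (Cost of Near-Centralized Regret).** *Fix $a>1$ and $b\ge4$. Consider the structural problem with*
$$2M\le K\le T\le M^a,\qquad M^{-a}\le p_{\min}\le M^{-1/a}.$$
*As $M\to\infty$, among protocols with regret at most $K\log^bM$ on every instance:*

1. *the least worst-case expected number of syncs is $\Theta(\log M/\log\log M)$;*
2. *the least worst-case expected number of messages is $\Omega(M/\log^{6b+3}M)$ and $O(M\log M/\log\log M)$.*

*P-TAC attains both upper bounds at once.*

*Proof.* Run P-TAC with $S=\lceil\log(M/p_{\min})/\log\log M\rceil$. Then $\alpha\le\log M$, so Theorem 1 gives regret $O(K\log^4M/\log\log M)$. For the lower bounds, take $\gamma=\log^bM$ in Theorems 5 and 6. ∎

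**Smaller sync budgets.** By Theorem 6, a protocol with at most $S$ expected syncs on every instance has worst-case regret $\Omega(KH^{1/(64S+32)}/\log M)$. In the regime of Corollary 7, the best regret for each fixed $S\ge1$ is therefore $K\cdot M^{\Theta(1/S)}$.

**Limitations.** P-TAC needs the success probabilities. It addresses the structural syncs of D-TAC, and we do not bound the communication needed to estimate $\boldsymbol p$. The constants in the exponent $\Theta(1/S)$ do not match, and Theorem 6 is vacuous for constant $p_{\min}$. The lower bounds do not cover agents that sense the actual head count, for example from the size of a reward share, since they could use it to signal.

## 6 Related Work

**Censored Feedback and Resource Allocation.** Ledford and Regli [2026] is the closest work, and we use their model and their assignment of agents by ID. Binary search for thresholds with repeated trials appears in Verma et al. [2019]. That work, Bachoc et al. [2025] and Montanari et al. [2026] study a single learner, so communication does not arise.

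**Communication in Multi-Agent Bandits.** Gao et al. [2019], Tao et al. [2019] and Karpov and Zhang [2024] prove trade-offs of a similar shape for batched and collaborative bandits. Our geometric stages and windows follow this tradition. Their lower bounds come from small unknown differences between means, and each exchange is scheduled at the previous one. Theorem 6 holds with known success probabilities and arbitrary triggers.

Wang et al. [2020] prove an $\Omega(M)$ communication bound by showing that an isolated agent must pay the single-agent regret. That argument does not give Theorem 5. In its instance, an isolated agent finds a feasible hidden task in $O(K/M)$ expected rounds, which is only its share of the centralized regret.

**Multi-Player Bandits.** Bubeck et al. [2021] and Liu and Sellke [2022] study players who must choose distinct arms with no communication and no collision information. Liu and Sellke determine the dependence on gaps and horizon up to factors polynomial in $K$ and $\log T$. Our bounds concern the dependence on team size, which such factors hide.

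**Decision Forests.** Lemma 2 is a form of the familiar fact that a depth-$d$ tree cannot detect a bias much below $1/\sqrt d$; compare O'Donnell and Servedio [2007]. Exposing part of a random input to regularize the rest is the idea of presampling [Unruh, 2007]. Alekseev et al. [2025] use a related conditioning to show that shallow decision forests cannot sample permutations. The sample test in Lemma 4 is in the spirit of the double sampling of Vapnik and Chervonenkis [1971].

**Our Contributions.** To our knowledge, the covering lemma is new, and Theorems 5 and 6 are the first lower bounds on syncs and messages for TAC-MAB. With the pool rule of P-TAC, they determine the number of syncs up to constants and the number of messages up to logarithms in the regime of Corollary 7.

## 7 Conclusion

When success probabilities are known, the $O(KM)$ structural syncs of D-TAC can be replaced by logarithmically many, with regret $\tilde O(K)$. In the polynomial regime of Corollary 7, the improvement stops at $\Theta(\log M/\log\log M)$ syncs and $\tilde\Theta(M)$ messages, whatever triggers, message lengths or shared randomness the team uses.

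The exact exponent for a fixed number of syncs remains open, as does the number of syncs needed when $p_{\min}$ is constant.

## References

- Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.
- F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.
- S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. COLT, 2021.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. AAAI, 2024.
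- M. Ledford and W. Regli. Cost of structural learning under censored feedback: A threshold-bandit approach. arXiv:2605.27076, 2026.
- A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. COLT, 2022.
- G. Montanari, C. Fiegel, C. Pla, A. Saha and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.
- R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.
- C. Tao, Q. Zhang and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.
- D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
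- A. Verma, M. Hanawal, A. Rajkumar and R. Sankaran. Censored semi-bandits: A framework for resource allocation with censored feedback. NeurIPS, 2019.
- Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.
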